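\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\setG}{\mathcal{G}}
\newcommand{\setJ}{\mathcal{J}}
\newcommand{\hatR}{\widehat{\mathfrak{R}}}
\newcommand{\hatE}{\widehat{\mathcal{E}}}
\newcommand{\Etrue}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Scalar Proof of the Complexity Bound for Learning Projected Gradient Descent Solver Iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Scalar Proof of the Bound for Learning Solver Iterates}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Training data for generative models that initialize optimization solvers is expensive, and keeping the last few iterates of each solver run is a cheap way to obtain more of it.
Li and Beeson proved a generalization bound for such data when projected gradient descent is applied to one-sided box-constrained quadratic programs.
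We give a simpler proof of their theorem.
The Euclidean loss is an average of one-dimensional absolute losses, so one random direction, shared by all samples, reduces the problem to a network with a single output.
This removes both the vector-contraction inequality and the Efron--Stein inequality from the argument, and lowers the constant from $\sqrt{12}$ to $\sqrt{2\pi}$.
We close with a separate refinement, which removes the factor $\sqrt d$ in front of the complexity bound.
\end{abstract}

\section{Introduction}\label{sec:introduction}

In data-driven global search, a generative model proposes starting points and a numerical solver refines them.
The model is trained on earlier solver runs, which are costly to produce.
The method GLENS~\cite{li2026glens} therefore trains a diffusion model~\cite{ho2020} on the last several iterates of every run.
Li and Beeson~\cite{li2026bounds} support this practice with a generalization bound for projected gradient descent (PGD) on box-constrained quadratic programs (QPs).

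The difficulty in their theorem is that the network has $d$ outputs, which the loss couples through a Euclidean norm.
Their proof, the only one we know, removes the norm with Maurer's vector-contraction inequality~\cite{maurer2016}.
This replaces each random sign by $d$ signs.
The resulting vector-valued process is then estimated by scalar contraction, the Efron--Stein inequality, and Jensen's inequality.

We instead use the classical identity
\begin{equation}\label{eq:projection}
\norm{v}=\kappa\,\E_\xi|\xi^Tv|,
\qquad \xi\sim\mathcal N(0,I_d),\qquad \kappa:=\sqrt{\pi/2},
\end{equation}
which holds because $\xi^Tv\sim\mathcal N(0,\norm{v}^2)$.
We apply it with \emph{the same} $\xi$ for every sample.
Once $\xi$ is fixed, the projected network is an ordinary two-layer network with one output, and the scalar argument of Bartlett and Mendelson~\cite{bartlett2002} applies.
The identity also underlies the Gaussian form of Maurer's inequality~\cite[Sec.~5]{maurer2016}, where each sample receives its own direction.
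Oliveira, Rico, and Thompson~\cite[proof of Proposition~15]{oliveira2026} use a related Gaussian averaging step for norms of linear maps.

Our contribution has three parts.
First, we prove the theorem of Li and Beeson under their hypotheses, with an estimate of the complexity that needs only~\eqref{eq:projection}, scalar contraction, and Cauchy--Schwarz.
Second, the proof lowers their constant from $\sqrt{12}$ to $\sqrt{2\pi}$.
Third, we show that one further step removes the leading factor $\sqrt d$.
The main proof does not depend on this last step.

Section~\ref{sec:background} fixes the setting, and Section~\ref{sec:iterates} bounds the retained iterates.
Section~\ref{sec:generalization} proves the theorem, with the new argument in Lemma~\ref{lem:network}.
Section~\ref{sec:examples} tests the projection step on two examples.
Section~\ref{sec:discussion} compares the two proofs and gives the refinement, and Section~\ref{sec:conclusion} summarizes.

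\section{Problem Setup and Background}\label{sec:background}

The setting is that of~\cite{li2026bounds}, and $\norm{\cdot}$ always denotes the Euclidean norm.

\subsection{Quadratic Programs and Projected Gradient Descent}

A parameter vector $\theta$ lists the entries of a symmetric matrix $Q\in\R^{d\times d}$ and of vectors $b,u\in\R^d$.
It specifies the QP
\[
\min_{x\in\R^d}\ \tfrac12x^TQx-b^Tx\quad\text{subject to}\quad x\le u.
\]
The extreme eigenvalues of $Q$ satisfy $\lambda_{\max}\ge\lambda_{\min}>0$, so there is a unique minimizer $x^*(\theta)$.
Projection onto the feasible set is a coordinatewise minimum, and one PGD step is
\[
T_\theta(x):=\min\{x-\eta(Qx-b),\,u\},
\qquad \eta:=\frac{2}{\lambda_{\max}+\lambda_{\min}}.
\]
A run starts at a feasible point and stops after its first step of length at most $\epsilon_{\mathrm{tol}}>0$.

\subsection{Generative Learning Model}

A diffusion step $t$ has a noise level $\bar\alpha_t\in(0,1)$ and an embedding vector $\tau_t$.
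A point $x$ and a noise vector $\epsilon\in\R^d$ give the input
\begin{equation}\label{eq:input}
z=\bigl(\sqrt{\bar\alpha_t}\,x+\sqrt{1-\bar\alpha_t}\,\epsilon,\ \theta,\ \tau_t\bigr),
\end{equation}
on which a predictor $g$ has loss $\norm{g(z)-\epsilon}$.
The predictors $g_\phi$, with weights $\phi=(a_s,w_s)_{s=1}^m$ and $a_s\in\R^d$, form the class
\[
\setG:=\Bigl\{z\mapsto\sum_{s=1}^m a_s\psi(w_s^Tz)\ :\ \sum_s\norm{a_s}\le A,\ \norm{w_s}\le W\Bigr\}.
\]
Here $A,W,L_1>0$, and $\psi:\R\to[0,1]$ is $L_1$-Lipschitz with $\psi(0)=0$.
In particular, every output has norm at most $A$.
The weights range over a compact set and the losses are continuous in them, so the suprema over $\setG$ below are measurable.

\section{Analysis of the Retained Iterates}\label{sec:iterates}

We recall which iterates are kept, and then bound their distance from the optimum.

\begin{definition}[$k$-neighborhood, radius, and path~\cite{li2026bounds}]
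For $k\ge1$, the $k$-neighborhood and its radius are
\begin{align*}
\mathcal N^k_{T_\theta}&:=\{x\le u:\norm{T_\theta^{k-1}(x)-T_\theta^k(x)}\le\epsilon_{\mathrm{tol}}\},\\
r_k(\theta)&:=\sup\{\norm{x-x^*(\theta)}:x\in\mathcal N^k_{T_\theta}\}.
\end{align*}
If run $i$ has parameter $\theta_i$, starts at $x_i^0$, and stops after $n_i\ge k$ steps, its path consists of the points $x_{i,j}:=T_{\theta_i}^{n_i-j}(x_i^0)$ for $j=0,\dots,k$.
\end{definition}

The next statement is the classical linear convergence of PGD, and its proof is the usual one, also given in~\cite{li2026bounds}.

\begin{theorem}[Contraction along a path]\label{thm:path}
Let $\rho_i:=(\lambda_{\max}-\lambda_{\min})/(\lambda_{\max}+\lambda_{\min})$, computed for the matrix of run $i$. Then
\[
\norm{x_{i,j}-x^*(\theta_i)}\le\rho_i^{k-j}\,r_k(\theta_i),\qquad j=0,\dots,k.
\]
\end{theorem}

\begin{proof}
Write $x^*=x^*(\theta_i)$.
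By optimality, each coordinate of $Qx^*-b$ is nonpositive, and it is zero if the corresponding bound is inactive.
Hence $T_{\theta_i}(x^*)=x^*$.
Taking a minimum with $u$ does not increase distances, and the eigenvalues of $I_d-\eta Q$ lie in $[-\rho_i,\rho_i]$, so
\[
\norm{T_{\theta_i}(x)-x^*}\le\norm{(I_d-\eta Q)(x-x^*)}\le\rho_i\norm{x-x^*}.
\]
The stopping rule places $x_{i,k}$ in $\mathcal N^k_{T_{\theta_i}}$, and $x_{i,j}$ comes $k-j$ steps later.\qed
\end{proof}

\section{Generalization Bound Based on a Single Projection}\label{sec:generalization}

Rademacher complexity controls the gap between true and empirical risk~\cite{bartlett2002,mohri2018}.
Contraction inequalities estimate it by removing Lipschitz maps one at a time~\cite{ledoux1991,meir2003}.
The vector form~\cite{maurer2016} handles every Lipschitz loss on $\R^d$.
However, our loss is a Euclidean distance, and for this loss the scalar form suffices.
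We recall two standard facts with their usual proofs, then bound the complexity of the network, and finally sum over the path.

Run $i\in\{1,\dots,N\}$ receives a diffusion step $t_i$ and noise vectors $\epsilon_{i,0},\dots,\epsilon_{i,k}$.
Let $z_{i,j}$ be the input~\eqref{eq:input} formed from $(x_{i,j},\theta_i,\epsilon_{i,j},t_i)$.
The $i$th training path is $(z_{i,j},\epsilon_{i,j})_{j=0}^k$, and for $0<\gamma\le1$ its loss is
\[
J_i(\phi):=\frac1{k+1}\sum_{j=0}^k\gamma^j\norm{g_\phi(z_{i,j})-\epsilon_{i,j}}.
\]
Let $S$ be the collection of $N$ training paths and $\setJ$ the class of path losses.
With independent uniform signs $\sigma_i\in\{-1,+1\}$, define
\begin{gather*}
\hatE(\phi):=\frac1N\sum_{i=1}^NJ_i(\phi),\qquad \Etrue(\phi):=\E J_1(\phi),\\
\hatR_S(\setJ):=\frac1N\,\E_\sigma\sup_\phi\sum_{i=1}^N\sigma_iJ_i(\phi).
\end{gather*}

\begin{theorem}[Standard risk bound~{\cite[Theorem~3.3]{mohri2018}}]\label{thm:standard}
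Suppose that the training paths are i.i.d.\ and that all path losses lie in $[0,B]$.
Then for each $\delta\in(0,1)$, the inequality
\[
\sup_\phi\bigl(\Etrue(\phi)-\hatE(\phi)\bigr)\le2\hatR_S(\setJ)+3B\sqrt{\frac{\log(2/\delta)}{2N}}
\]
holds with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Let $J_i'$ be the losses on an independent copy of $S$.
Exchanging path $i$ with its copy preserves the joint law, so
\[
\E\sup_\phi(\Etrue-\hatE)\le\E\sup_\phi\frac1N\sum_i(J_i'-J_i)
=\E\sup_\phi\frac1N\sum_i\sigma_i(J_i'-J_i)\le2\E\hatR_S(\setJ).
\]
Thus $X:=\sup_\phi(\Etrue-\hatE)-2\hatR_S(\setJ)$ has $\E X\le0$.
Replacing one path changes $X$ by at most $c=3B/N$.
McDiarmid's inequality~\cite{mcdiarmid1989} states that a function of $N$ independent variables with this property satisfies $X\le\E X+c\sqrt{N\log(1/\delta)/2}$ with probability at least $1-\delta$.\qed
\end{proof}

\begin{lemma}[Scalar contraction~\cite{meir2003}]\label{lem:contraction}
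Let $F,y_1,\dots,y_N$ be bounded real functions of $\phi$, and let $h_1,\dots,h_N:\R\to\R$ be $L$-Lipschitz. Then
\[
\E_\sigma\sup_\phi\Bigl[F(\phi)+\sum_i\sigma_ih_i(y_i(\phi))\Bigr]
\le\E_\sigma\sup_\phi\Bigl[F(\phi)+L\sum_i\sigma_iy_i(\phi)\Bigr].
\]
\end{lemma}

\begin{proof}
For $N=1$, twice the left side equals
\[
\sup_{\phi,\phi'}\bigl[F(\phi)+F(\phi')+h_1(y_1(\phi))-h_1(y_1(\phi'))\bigr].
\]
Bound the last two terms by $L|y_1(\phi)-y_1(\phi')|$.
By symmetry in $\phi$ and $\phi'$ the absolute value can then be dropped, which gives twice the right side.
For general $N$, treat one term at a time, conditioning on the other signs and absorbing the other terms into $F$.\qed
\end{proof}

The following lemma replaces the vector-contraction and Efron--Stein steps of~\cite{li2026bounds}.

\begin{lemma}[Complexity of the network]\label{lem:network}
For any inputs with $\norm{z_i}\le R$ and any targets $\epsilon_i\in\R^d$,
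\[
\E_\sigma\sup_{g\in\setG}\sum_{i=1}^N\sigma_i\norm{g(z_i)-\epsilon_i}\le\sqrt{2\pi}\,AL_1WR\,\sqrt d\,\sqrt N.
\]
\end{lemma}

\begin{proof}
Put $Y(w):=\sum_i\sigma_i\psi(w^Tz_i)$ and $M:=\sup_{\norm{w}\le W}|Y(w)|$.
For $\xi\sim\mathcal N(0,I_d)$ independent of $\sigma$,
\begin{align}
\E_\sigma\sup_g\sum_i\sigma_i\norm{g(z_i)-\epsilon_i}
&\le\kappa\,\E_\xi\E_\sigma\sup_g\sum_i\sigma_i\,|\xi^Tg(z_i)-\xi^T\epsilon_i|\label{eq:step1}\\
&\le\kappa\,\E_\xi\E_\sigma\sup_g\sum_i\sigma_i\,\xi^Tg(z_i)\label{eq:step2}\\
&\le\kappa A\sqrt d\;\E_\sigma M.\label{eq:step3}
\end{align}
Step~\eqref{eq:step1} is the identity~\eqref{eq:projection} followed by $\sup\E\le\E\sup$.
Step~\eqref{eq:step2} is Lemma~\ref{lem:contraction} for fixed $\xi$, with $F=0$ and $h_i(y)=|y-\xi^T\epsilon_i|$.
Step~\eqref{eq:step3} uses $\sum_i\sigma_i\xi^Tg(z_i)=\sum_s(\xi^Ta_s)Y(w_s)\le A\norm{\xi}M$ and $\E\norm{\xi}\le\sqrt d$.

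Since $Y(0)=0$, we have $M\le\sup Y+\sup(-Y)$, and these two suprema have the same law.
Lemma~\ref{lem:contraction} with $h_i=\psi$ now gives
\[
\E M\le2L_1\,\E\sup_{\norm{w}\le W}\sum_i\sigma_iw^Tz_i
=2L_1W\,\E\Bigl\lVert\sum_i\sigma_iz_i\Bigr\rVert\le2L_1WR\sqrt N,
\]
because $\E\norm{\sum_i\sigma_iz_i}^2=\sum_i\norm{z_i}^2$.
Finally, $2\kappa=\sqrt{2\pi}$.\qed
\end{proof}

To state the main result, set $r_k:=\max_ir_k(\theta_i)$, $\rho:=\max_i\rho_i$, $B_J:=A+\sqrt d$, and
\[
R_0:=\max_i\norm{x^*(\theta_i)}+\max_i\norm{\theta_i}+\max_i\norm{\tau_{t_i}}+\sqrt d.
\]

\begin{theorem}[PGD generalization bound]\label{thm:main}
Suppose that the training paths are i.i.d., that $n_i\ge k$ and $\norm{\epsilon_{i,j}}\le\sqrt d$ almost surely for all $i,j$, and that $r_k<\infty$ and $\rho<1$.
Then for each $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{align}
\sup_\phi\bigl(\Etrue(\phi)-\hatE(\phi)\bigr)
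&\le2\hatR_S(\setJ)+3B_J\sqrt{\frac{\log(2/\delta)}{2N}},\label{eq:gen}\\
\hatR_S(\setJ)
&\le\sqrt{2\pi}\,AL_1W\frac{\sqrt d}{\sqrt N}
\Biggl[\frac1{k+1}\sum_{j=0}^k\gamma^j\bigl(R_0+\rho^{k-j}r_k\bigr)\Biggr].\label{eq:rad}
\end{align}
\end{theorem}

\begin{proof}
Every path loss lies in $[0,A+\sqrt d]$, so Theorem~\ref{thm:standard} gives~\eqref{eq:gen}.
By Theorem~\ref{thm:path},
\[
\norm{z_{i,j}}\le\norm{x_{i,j}}+\norm{\epsilon_{i,j}}+\norm{\theta_i}+\norm{\tau_{t_i}}\le R_0+\rho^{k-j}r_k.
\]
Taking a separate supremum for each $j$ yields
\[
\hatR_S(\setJ)\le\frac1{N(k+1)}\sum_{j=0}^k\gamma^j\,
\E_\sigma\sup_{g\in\setG}\sum_i\sigma_i\norm{g(z_{i,j})-\epsilon_{i,j}},
\]
and Lemma~\ref{lem:network} with $R=R_0+\rho^{k-j}r_k$ gives~\eqref{eq:rad}.\qed
\end{proof}

Theorem~3 of~\cite{li2026bounds} is this statement with $\sqrt{12}$ in place of $\sqrt{2\pi}$.
Since $2\pi<12$, it follows in full.

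\section{Examples of the Projection Step}\label{sec:examples}

Steps~\eqref{eq:step1} and~\eqref{eq:step2} do not use the form of the network.
Combined with Cauchy--Schwarz, they show that any class of $\R^d$-valued functions that is bounded on the sample satisfies
\begin{equation}\label{eq:general}
\E_\sigma\sup_g\sum_i\sigma_i\norm{g(z_i)-\epsilon_i}
\le\kappa\,\E\norm{\xi}\cdot\E_\sigma\sup_g\Bigl\lVert\sum_i\sigma_ig(z_i)\Bigr\rVert.
\end{equation}

For $d=1$ we have $\kappa\,\E|\xi|=1$.
The projection then costs nothing, and we recover the usual argument for the absolute loss.

For large $d$, consider the finite-dimensional form of an example of Maurer~\cite[Sec.~6]{maurer2016}.
Take $N=d$, let the $z_i$ be the standard basis vectors, let $\epsilon_i=0$, and let $g$ range over the linear maps of operator norm at most one.
The supremum on the left of~\eqref{eq:general} is attained by projecting onto the coordinates with $\sigma_i=1$, so the left side equals $d/2$.
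The supremum on the right equals $\sqrt d$.
Thus, for general classes, the factor $\kappa\,\E\norm{\xi}\le\sqrt{\pi d/2}$ cannot be replaced by anything below $\sqrt d/2$.

\section{Discussion on the Output Dimension}\label{sec:discussion}

The two proofs arrive at the factor $\sqrt d$ differently.
After vector contraction, one must bound $\E\sup_w\norm{(Y_1(w),\dots,Y_d(w))}$, where the $Y_r$ are independent copies of $Y$.
Adding their first moments gives a factor $d$.
Reaching $\sqrt d$ coordinate by coordinate requires a second moment of a supremum, which the Efron--Stein inequality supplies.
The constant $\sqrt2$ of vector contraction also rests on Szarek's sharp Khintchine inequality (see~\cite[Sec.~5]{maurer2016}).
In Lemma~\ref{lem:network} there is one copy of $Y$, only the mean of $M$ is needed, and $\sqrt d$ is just a bound on $\E\norm{\xi}$.

Li and Beeson list tighter network bounds as future work, and the projection provides one.
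Step~\eqref{eq:step3} allows the output weights to align with $\xi$, although they are chosen before $\xi$ is drawn.
We can charge for this with a quadratic penalty, in the spirit of offset Rademacher complexity~\cite{liang2015}.
This refinement does need a second moment, and we take it from Ledoux and Talagrand~\cite[Theorem~4.12]{ledoux1991}, applied to the convex function $y\mapsto y^2$.
For a bounded set $U\subset\R^N$ and an $L$-Lipschitz function $h$ with $h(0)=0$, their theorem gives
\begin{equation}\label{eq:lt}
\E\sup_{y\in U}\Bigl|\sum_i\sigma_ih(y_i)\Bigr|^2\le4L^2\,\E\sup_{y\in U}\Bigl|\sum_i\sigma_iy_i\Bigr|^2.
\end{equation}

\begin{proposition}[Removing the leading factor $\sqrt d$]
Lemma~\ref{lem:network} holds with right side $\sqrt{2\pi}\,AL_1WR\sqrt N$.
Hence~\eqref{eq:rad} holds with $1/\sqrt N$ in place of $\sqrt d/\sqrt N$, with $R_0$ unchanged.
\end{proposition}

\begin{proof}
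We may assume $R>0$. Put $D:=L_1WR\sqrt N$ and $K:=D/A$.
By~\eqref{eq:lt}, $\E M^2\le4L_1^2W^2\,\E\norm{\sum_i\sigma_iz_i}^2\le4D^2$.
Let $V:=\sum_s|\xi^Ta_s|$.
For every fixed $\phi$, the triangle inequality in $L^2$ gives $\E_\xi V^2\le A^2$.
Add the nonnegative quantity $\kappa K(A^2-\E_\xi V^2)$ inside the supremum before taking step~\eqref{eq:step1}, and use $F=-KV^2$ in step~\eqref{eq:step2}.
This gives
\[
\E_\sigma\sup_g\sum_i\sigma_i\norm{g(z_i)-\epsilon_i}
\le\kappa KA^2+\kappa\,\E_\xi\E_\sigma\sup_\phi\Bigl[\sum_i\sigma_i\xi^Tg_\phi(z_i)-KV^2\Bigr].
\]
The bracket is at most $VM-KV^2\le M^2/(4K)$.
The right side is therefore at most $\kappa(KA^2+D^2/K)=\sqrt{2\pi}\,AD$.
The proof of Theorem~\ref{thm:main} then applies unchanged.\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We proved the generalization bound of Li and Beeson for PGD solver iterates by projecting all samples onto one Gaussian direction.
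Two applications of scalar contraction then bound the complexity, with a smaller constant than before.
A quadratic penalty in the same argument removes the leading factor $\sqrt d$.
Both arguments rely on the loss being a Euclidean distance, so they do not replace vector contraction for general Lipschitz losses.

\end{document}
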